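# The Price of Hierarchy for Channel Allocation and Edge Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Channel Allocation* and *Edge Partitioning* problems, distinct requests, each for at most $w$ of $n$ topics, are grouped onto broadcast channels. Both problems have a parameter $k$: the number of channels in the first, and the number of requests per channel in the second. We ask how much is lost when the solutions for $h$ values of $k$ must be nested. For every constant $w\ge2$ and every $h\ge2$, we show that the worst-case loss in both problems is $n^{(w-1)/(2w+1+\frac1{h-1})}$, up to polylogarithmic factors. For graphs, the exponent is $1/6$ with two levels, is $2/11$ with three, and tends to $1/5$. The lower bound is unconditional. The upper bound is an existence result that starts from optimal solutions for the individual levels. We also give a deterministic polynomial-time algorithm that orders the requests without knowing $k$, so that cutting the order into intervals yields an $O(n^{\frac{w-1}{w+2}}\log n)$-approximation for every $k$ in both problems.

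## 1 Introduction

A broadcast system saves bandwidth by placing users with overlapping requests on a common channel. Gandhi, Khuller, Srinivasan and Wang [8] gave approximation algorithms for two forms of this task. Each assumes that the number of channels, or the capacity of a channel, is a single known value. Even their distributed algorithm supplies this value to every processor.

Often several values matter at once. Channels may be multiplexed into larger ones, or the number available may change, and one would then like to merge or split the existing groups instead of regrouping all the users. The allocations for the different values must then be nested. We determine what this requirement costs, and how the cost grows with the number of levels.

**Problems and Results.** An instance is a set $E$ of $m$ distinct nonempty requests, each a set of at most $w$ out of $n$ topics. Throughout, $w\ge2$ is a constant, and hidden constants depend only on $w$. For $B\subseteq E$, let $V(B)$ be the union of the requests in $B$, and call $|V(B)|$ the *load* of $B$. A solution is a partition of $E$ into blocks, one per channel.

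- In Channel Allocation (CHA), there may be at most $k$ blocks, and the cost is the maximum load.
- In Edge Partitioning (EP), a block may hold at most $k$ requests, and the cost is the total load.

Write $\mathrm{OPT}(k)$ for the optimal cost. Let $k_1,\dots,k_h$ be listed from fine to coarse, that is, nonincreasing for CHA and nondecreasing for EP. A *hierarchy* is a sequence of partitions $\mathcal Q_1,\dots,\mathcal Q_h$ in which $\mathcal Q_i$ is feasible for $k_i$ and refines $\mathcal Q_{i+1}$. Its *ratio* is $\max_i \mathrm{cost}(\mathcal Q_i)/\mathrm{OPT}(k_i)$. The *price of hierarchy* is the least ratio attainable for all instances with at most $n$ topics and all lists of $h$ parameters. Define

$$\varphi_h=\frac{w-1}{2w+1+\frac1{h-1}},\qquad \varphi_\infty=\frac{w-1}{2w+1}.$$

We prove that, for both problems and every $h\ge2$, the price of hierarchy is $\Omega(n^{\varphi_h}/\log^{w+1}n)$ and $O(\min\{h,\log n\}^2\,n^{\varphi_h})$ (Theorem 2.10). In particular, every additional level raises the exponent.

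When $k$ is entirely unknown, one can fix an order of the requests in advance and cut it into intervals once $k$ is revealed. An order has *ratio $r$ at $k$* if some feasible cut costs at most $r\cdot\mathrm{OPT}(k)$. The best cut of a given order can be found by dynamic programming. We show that the best ratio that can be guaranteed at all $k$ simultaneously is $n^{\varphi_\infty}$, up to polylogarithmic factors (Theorem 3.1).

These upper bounds use optimal solutions for the individual levels. In polynomial time we obtain ratio $O(n^{\frac{w-1}{w+2}}\log n)$ at all $k$ (Theorem 3.4), which is $O(n^{1/4}\log n)$ for graphs. We do not know whether the exponent $\varphi_\infty$ can be attained in polynomial time.

**Related Work.** Goldschmidt *et al.* [9] gave an $O(\sqrt k)$-approximation for EP on graphs. The algorithms of [8] approximate both problems within $\tilde O(n^{\frac{w-1}{w+1}})$, and Bhangale *et al.* [2] study CHA with two channels. Greedy covering with the Minimum $p$-Union algorithms of [5] and [4] gives the exponents $3-2\sqrt2+\epsilon\approx0.172$ for $w=2$ and $2/5$ for $w=3$. All of these results concern one known value of $k$. Our polynomial-time order has a smaller exponent than [8] for every $w$, and it attains $2/5$ for $w=3$ at all $k$ at once. For graphs, our lower bound shows that the exponent of [5] cannot be guaranteed on three nested levels.

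The closest earlier work is that of Hanai *et al.* [10], who propose ordering the edges of a graph once and cutting the order into chunks whenever the number of machines changes. They analyze and test a greedy order. We know of no earlier determination of how far the best order can be from the separate optima.

The term *price of hierarchy* comes from metric clustering, where the price is a constant for the standard objectives [1, 6, 11]. In a model with precedence constraints, Bilardi and Peserico [3] exhibit computations that have no schedule near-optimal for all memory hierarchies.

We use the bit-interleaving order of Morton [12] as a nested, deterministic form of the random placement in [8]. The use of neighborhoods in Section 3.2 is borrowed from algorithms for dense subgraphs and subhypergraphs [7, 4].

Proofs that are not in the main text appear in the Appendix.

## 2 The Hierarchical Allocation Problem

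Section 2.1 constructs an order from optimal solutions for the $h$ levels, and Section 2.2 analyzes it. Section 2.3 gives the lower bound. We begin with some conventions that are also used in Section 3.

For the upper bounds we may assume that $E\subseteq V_1\times\dots\times V_w$ for disjoint *parts* $V_j$, and that every topic is requested. To arrange this, list the topics of each request, repeat the last one until there are $w$ entries, and tag each entry with its position. Every load grows by a factor between $1$ and $w$, and $n$ grows by a factor of at most $w$.

Fix a problem, a value $k$ and an optimal partition $\mathcal P$. Put

$$W=k\cdot\mathrm{OPT}(k),\ \ \lambda=\mathrm{OPT}(k)\quad\text{for CHA};\qquad W=\mathrm{OPT}(k),\ \ \lambda=k^{1/w}\quad\text{for EP}.$$

Every $B\in\mathcal P$ has $|B|\le|V(B)|^w$ and $|B|\le\lambda^w$, and hence $|B|\le\lambda^{w-1}|V(B)|$. Therefore

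$$n\le\sum_{B\in\mathcal P}|V(B)|\le W\qquad\text{and}\qquad m\le\lambda^{w-1}W.\tag{1}$$

Given a target ratio $R\ge1$, call an interval *legal* if its load is at most $2wR\lambda$ (for CHA), or if it has at most $k$ requests (for EP). A single request is always legal.

**Lemma 2.1** *If an order can be cut into legal intervals of total load at most $TW$, where $T\ge R$, then it has ratio $O(T)$ at $k$.*

**Lemma 2.2** *An order with ratio $r$ at each of $k_1,\dots,k_h$ yields a hierarchy of ratio at most $hr$.*

**Lemma 2.3** *Let $P$ be a set of requests with at most $x_j$ topics in $V_j$ for each $j$. In polynomial time one can find an order of $P$, its* grid order, *with the following property. For every real $a\ge1$, it can be cut into intervals of load at most $wa$ and total load at most*
$$\sum_j x_j\prod_{j'\ne j}(1+2x_{j'}/a).$$
*For an additional total load of $wa|P|/k$, the intervals can be made to hold at most $k$ requests each.*

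### 2.1 Algorithm

Let $\mathcal P_i$ be an optimal partition for $k_i$, with values $W_i$ and $\lambda_i$ as above. Define reals $\ell,\rho,R>1$ by

$$\rho=\ell^{1/(h-1)},\qquad n=\ell^{2w+1}\rho,\qquad R=\ell^{w-1}=n^{\varphi_h}.$$

Let $\Lambda_i=\lambda_i$ for CHA and $\Lambda_i=R\lambda_i$ for EP. Choose $s\in\{1,\rho,\dots,\rho^{h-1}\}$ such that, for every $i\ge2$,

$$s\Lambda_i\le\ell^{w+2}\qquad\text{or}\qquad s\Lambda_i\ge\rho\,\ell^{w+2}=n/R.\tag{2}$$

Each of the $h-1$ levels $i\ge 2$ excludes at most one of the $h$ candidates, so such an $s$ exists. This choice is the source of the term $\frac1{h-1}$ in the exponent. Note that $s^{w-1}\le R$.

Color the topics with $\lceil s\rceil$ colors, using each color at most $2n/s$ times. A *cell* is the set of requests with a given $w$-tuple of colors. A cell has load at most $2wn/s$, and a topic occurs in at most $\lceil s\rceil^{w-1}$ cells.

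We extract disjoint *pieces* from the optimal blocks in two passes. A request is *free* if it is not yet in a piece.

```
PIECES(P_1, ..., P_h)
  for i = h down to 2, and each block B of P_i, do
      v ← |V(B)|
      if B has at least max{Rv, (v/R)^w} free requests then
          make them a rich piece of level i and width v
  for i = 1 to h, and each block B of P_i, do
      v ← |V(B)|
      if B has at least Rv free requests then
          make them a plain piece of level i and width v
```

The order lists the cells one after another. Within a cell, it lists the intersections with the pieces in the order in which the pieces were created, each in its grid order. The free requests of the cell come last.

### 2.2 Analysis

A rich piece is dense enough to be cut to any size at small cost. A plain piece is useful only at its own level and at coarser ones. In the next two lemmas we fix a level $i$, and legality refers to $k_i$.

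**Lemma 2.4** *Take any collection of rich pieces and of plain pieces of level at most $i$, with total width $U$. Their requests can be partitioned into legal intervals of the order with total load $O(s^{w-1}U+RW_i)$.*

Call a request *late* if it is not in a rich piece of level at least $i$, and put $\mu_i=\min\{1,R^{w+1}/\Lambda_i^{w-1}\}$.

**Lemma 2.5** *(a) At most $RW_i$ requests lie neither in a rich piece nor in a plain piece of level at most $i$. (b) If $i\ge2$, at most $RW_i/\mu_i$ requests are late.*

The late requests are handled by (2). Either there are so few cells that dividing the pieces among them is cheap, or the cells are so small that the pieces are not needed.

**Theorem 2.6** *For either problem, the order has ratio $O(h\,n^{\varphi_h})$ at each of $k_1,\dots,k_h$. Hence there is a hierarchy of ratio $O(h^2n^{\varphi_h})$.*

### 2.3 Lower Bound

Our instance is a union of small random complete $w$-partite hypergraphs, which we call bundles. A good solution at the finest level must keep a fragment of a typical bundle together. We show that a good hierarchy must then enlarge these fragments by a factor $\rho$ at every further level, until they would be larger than the bundles themselves.

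**Theorem 2.7** *For either problem and $2\le h\le\log n$, the price of hierarchy is $\Omega(n^{\varphi_h}/\log^{w+1}n)$.*

**Proof** We may assume that $n$ is large. For an integer $\ell$, put $\rho=\ell^{1/(h-1)}$ and $\nu=\lceil\ell^{2w+1}\rho\rceil$. Take the largest $\ell$ with $w\nu\le n$, and set

$$R=\ell^{w-1}=\Theta(n^{\varphi_h}),\qquad N=\lceil(\nu/\ell^w)^w\rceil,\qquad M=N\ell^w.$$

Then $(\nu/R)^w\le M\le2(\nu/R)^w$.

Take parts $V_1,\dots,V_w$ of $\nu$ topics each, and $N$ *bundles*. A bundle has $\ell$ *slots* for each part. Every slot independently receives a uniformly random topic of its part. Choosing one slot per part from a bundle generates a request, so there are $M$ choices in all. Let $E$ be the set of distinct requests generated, and attribute each $e\in E$ to one bundle $K(e)$ that generates it.

For a set $S$ of topics, let $f_K(S)$ be the number of slots of the bundle $K$ whose topic lies in $S$. Then $K$ generates at most $f_K(S)^w$ requests inside $S$.

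**Claim 2.8** *With probability $1-o(1)$, we have $|E|\ge M/2$, and the following hold for every set $S$ of $u\ge1$ topics.*

*(a) If $u\le w\ell^w$, at most $6u\ln n$ bundles generate a request inside $S$.*

*(b) The values $f_K(S)$ that are at least $\max\{8\ell u/\nu,\,4\ln N\}$ sum to at most $6u\ln n$.*

Fix such an instance. Put $a_1=\ell$ and $G_1=N$. For $2\le i\le h$, put

$$a_i=\ell^{w+1}\rho^{i-1},\qquad G_i=\lceil\nu/a_i\rceil^w.$$

Then $G_1\ge\dots\ge G_h$. The parameters are $k_i=G_i$ for CHA and $k_i=\lceil M/G_i\rceil$ for EP.

Let $\mathcal Q_1,\dots,\mathcal Q_h$ be a hierarchy of ratio $r$. We may assume $r\le R/2$. Call a block of $\mathcal Q_i$ *oversized* if its load exceeds $wRa_i$.

**Claim 2.9** *The total load of $\mathcal Q_i$ is $O\big(rM/(R\rho^{(i-1)(w-1)})\big)$, and its oversized blocks hold at most $8rM/R$ requests.*

For $e\in E$, let $f_i(e)=f_{K(e)}(V(B))$, where $B$ is the block of $\mathcal Q_i$ containing $e$. Because the partitions are nested,

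$$f_1(e)\le f_2(e)\le\dots\le f_h(e)\le w\ell.$$

Let $t_i=8w\rho^{i-1}\ln n$. Since $t_h>w\ell$, there is a first $i$ with $f_i(e)<t_i$, and we say that $e$ *stops* at level $i$. We count the requests that stop at level $i$ inside a block $B\in\mathcal Q_i$ that is not oversized. Write $S=V(B)$ and $u=|S|$.

If $i=1$, then $u\le w\ell^w$. By Claim 2.8(a), the count is at most $t_1^w\cdot6u\ln n=O(u\log^{w+1}n)$.

If $i\ge2$, every such request $e$ satisfies
$$t_{i-1}\le f_{i-1}(e)\le f_{K(e)}(S)<t_i.$$
Also $u\le w\ell^{2w}\rho^{i-1}$, so $8\ell u/\nu\le8w\rho^{i-2}\le t_{i-1}$. Since $N\le n^w$, we have $4\ln N\le t_{i-1}$ as well. Thus Claim 2.8(b) covers every contributing bundle $K$, and each contributes at most $t_i^{w-1}f_K(S)$ requests. The count is at most
$$t_i^{w-1}\cdot6u\ln n=O(u\rho^{(i-1)(w-1)}\log^wn).$$

Sum over all blocks and levels, and add the requests in oversized blocks. By Claim 2.9,

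$$\frac M2\le|E|=O\Big(\frac{rM}{R}\big(\log^{w+1}n+h\log^wn+h\big)\Big).$$

Hence $r=\Omega(R/\log^{w+1}n)$. ∎

**Theorem 2.10** *For CHA and for EP, and for every $h\ge2$, the price of hierarchy is $\Omega(n^{\varphi_h}/\log^{w+1}n)$ and $O(\min\{h,\log n\}^2\,n^{\varphi_h})$.*

## 3 The Ordering Problem

We now seek one order that is good for every $k$. Section 3.1 identifies the best possible exponent, and Section 3.2 gives an efficient algorithm.

### 3.1 The optimal exponent

**Theorem 3.1** *For either problem, every instance has an order with ratio $O(n^{\varphi_\infty}\log n)$ at all $k$. There are instances with at most $n$ topics on which every order has ratio $\Omega(n^{\varphi_\infty}/\log^{w+2}n)$ at some $k$.*

### 3.2 A polynomial-time algorithm

In this section $R=n^{\frac{w-1}{w+2}}$. The *$b$-core* of a set of requests is its largest subset in which every topic that occurs does so at least $b$ times. It is found by repeatedly deleting a topic that occurs fewer than $b$ times, together with its requests. A set of more than $bv$ requests on at most $v$ topics has a nonempty $b$-core.

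Every request has an *owner*, which is one of its topics. The algorithm works in rounds, and at the start of each round no topic owns more than $D$ of the remaining requests $E'$.

```
ORDER(E)
  E' ← E;  D ← n^(w-1);  choose owners arbitrarily
  while E' is nonempty do
      b ← D/R;  η ← b^((w-2)/(w-1))
      for each topic z do
          Γ(z) ← topics other than z that lie in at least η
                  requests of E' owned by z
          E_z ← requests of E' whose topics outside the part
                  of z all lie in Γ(z)
          P_z ← the b-core of E_z
          output P_z in grid order and remove it from E'
      F ← the (D/2)-core of E'
      give each request of E' \ F to the topic whose deletion
                  removed it in the computation of F
      output F in grid order and remove it from E'
      D ← D/2
```

Each new owner owns fewer than $D/2$ requests, so the invariant is maintained. Once $D\le2$ we have $F=E'$, so there are $O(\log n)$ rounds.

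The sets $P_z$ are cheap to cut for every $k$. Their removal ensures that no subset of $F$ is very dense, which forces the optimum to pay for $F$.

**Lemma 3.2** *In every round, every $B\subseteq F$ satisfies $|B|^2\le16w^2\,b\,|V(B)|^{w+1}$.*

**Lemma 3.3** *For either problem and every $k$, the output of one round can be cut into legal intervals of total load $O(RW)$.*

Summing over the rounds and applying Lemma 2.1 gives our last result.

**Theorem 3.4** *The algorithm ORDER is deterministic and runs in polynomial time. Its output has ratio $O(n^{\frac{w-1}{w+2}}\log n)$ at every $k$, for both CHA and EP.*

## 4 Appendix

**Proof of Lemma 2.1**

For EP the given cut is already a solution. For CHA, scan the intervals and collect them into groups, closing a group as soon as its loads sum to more than $TW/k=T\lambda$. Fewer than $k$ groups are closed, so there are at most $k$ groups. Each has load at most $T\lambda+2wR\lambda$. ∎

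**Proof of Lemma 2.2**

Let $C_i$ be a feasible cut for $k_i$ of cost at most $r\cdot\mathrm{OPT}(k_i)$.

For EP, let $\mathcal Q_i$ use all the cut points of $C_i,\dots,C_h$. Each interval of $\mathcal Q_i$ is an initial segment of an interval of some $C_j$ with $j\ge i$, and different intervals of $\mathcal Q_i$ have different first requests. So the total load is at most $\sum_{j\ge i}r\,\mathrm{OPT}(k_j)\le hr\,\mathrm{OPT}(k_i)$.

For CHA, keep only every $h$-th cut point of each $C_j$. This leaves at most $(k_j-1)/h$ points and multiplies the maximum load by at most $h$. Let $\mathcal Q_i$ use the kept points of $C_i,\dots,C_h$. There are at most $k_i-1$ of them. ∎

**Proof of Lemma 2.3**

In each part, number the topics of $P$ consecutively from $0$, using binary strings of a common length. Sort the requests by the string obtained by interleaving the bits of their $w$ numbers, most significant bits first.

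Let $a'$ be the power of two in $(a/2,a]$. The requests that agree on $\lfloor\text{number}/a'\rfloor$ in every coordinate form an interval of load at most $wa$. A topic of $V_j$ occurs in at most $\prod_{j'\ne j}\lceil x_{j'}/a'\rceil$ of these intervals, which gives the bound on the total load. Splitting the intervals into runs of at most $k$ requests creates at most $|P|/k$ additional intervals, each of load at most $wa$. ∎

**Proof of Lemma 2.4**

A plain piece of level $j\le i$ lies in a block of $\mathcal P_j$, so its intersections with the cells are legal. If its width is $v$, their total load is at most $\lceil s\rceil^{w-1}v$.

Let $P$ be a rich piece of width $v$. Apply Lemma 2.3 with $a=R\lambda_i$ to its intersection with each cell. Let $x_{j,c}$ be the number of topics of color $c$ in $V(P)\cap V_j$. Summing over the color tuples $(c_1,\dots,c_w)$, the total load is at most

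$$\sum_j\Big(\sum_cx_{j,c}\Big)\prod_{j'\ne j}\sum_c\Big(1+\frac{2x_{j',c}}a\Big)\le v\Big(\lceil s\rceil+\frac{2v}a\Big)^{w-1}=O\Big(s^{w-1}v+\frac{R|P|}{\lambda_i^{w-1}}\Big).$$

The last step uses $v^w\le R^w|P|$. For CHA these intervals are legal. For EP, making them legal adds at most $wa|P|/k_i=wR|P|/\lambda_i^{w-1}$. Now sum over the pieces and use (1). ∎

**Proof of Lemma 2.5**

(a) After the second pass has treated $B\in\mathcal P_i$, fewer than $R|V(B)|$ requests of $B$ are free. Sum over $B$ and use (1).

(b) Suppose that $B\in\mathcal P_i$ has load $v$ and contains $p$ late requests. These were still free after the first pass treated $B$, so $p<Rv$ or $p<(v/R)^w$. In the latter case we also have $p\le(\Lambda_i/R)^w$. For CHA this is because $v\le\Lambda_i$, and for EP it is because $p\le k_i$. Hence in that case $p\le(v/R)(\Lambda_i/R)^{w-1}$.

In both cases $\mu_ip\le Rv$. Sum over $B$ and use (1). ∎

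**Proof of Theorem 2.6**

We have $W_j\le2W_i$ for $j\ge i$. For EP this is clear. For CHA, merging channels gives $\mathrm{OPT}(k_j)\le\lceil k_i/k_j\rceil\,\mathrm{OPT}(k_i)$, as in [8]. Thus the pieces of level at least $i$ have total width $O(hW_i)$.

By Lemmas 2.1 and 2.2, it suffices to find, for each $i$, a cut into legal intervals of total load $O(hRW_i)$. Let $m'$ be the number of late requests. By (2), one of the following cases applies.

*Case I: $i=1$.* Apply Lemma 2.4 to all rich pieces and to the plain pieces of level 1. Since $s^{w-1}\le R$, this costs $O(hRW_1)$. Make every other request an interval of its own. By Lemma 2.5(a), this costs at most $wRW_1$.

*Case II: $i\ge2$ and $s\Lambda_i\le\ell^{w+2}$.* Here $(s\Lambda_i)^{w-1}\le R^{w+2}$. Together with $s^{w-1}\le R$, this gives $s^{w-1}\le R\mu_i$. A piece of width $v$ has at least $Rv$ requests, so the pieces made of late requests have total width at most $m'/R$.

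Apply Lemma 2.4 to all rich pieces and to the plain pieces of level at most $i$. By Lemma 2.5(b), the cost is

$$O\big(s^{w-1}(hW_i+m'/R)+RW_i\big)=O(hRW_i+\mu_im')=O(hRW_i).$$

The other requests become single intervals, at a cost of at most $wRW_i$.

*Case III: $i\ge2$ and $s\Lambda_i\ge n/R$.* Every cell has load at most $2wR\Lambda_i$, and the total load of the cells is at most $\lceil s\rceil^{w-1}n=O(RW_i)$. For CHA the cells are legal, and we are done.

For EP, apply Lemma 2.4 to the rich pieces of level at least $i$, at a cost of $O(hRW_i)$. These pieces were created first, so the late requests of each cell form an interval. Cut it into full runs of $k_i$ requests and at most one shorter run. The shorter runs cost at most the total load of the cells. Since $k_i=(\Lambda_i/R)^w$, a full run has load at most

$$\min\{wk_i,\,2wR\Lambda_i\}\le2wk_i\mu_i.$$

So the full runs cost at most $2w\mu_im'\le2wRW_i$. ∎

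**Proof of Claim 2.8**

Fix one of the $M$ choices of slots. Another bundle generates the same request with probability at most $M/\nu^w\le2/R^w$. Another choice in the same bundle does so with probability at most $w\ell/\nu$. Both bounds are $o(1)$, so Markov's inequality gives $|E|\ge M/2$ with probability $1-o(1)$.

Below we use that a sum $Z$ of independent indicators satisfies $\mathbf E[e^Z]\le e^{2\mathbf E[Z]}$. Fix $S$, and let $u_j=|S\cap V_j|$.

(a) A bundle generates a request inside $S$ with probability at most $\prod_j(\ell u_j/\nu)\le(\ell u/(w\nu))^w$. Let $Y$ be the number of such bundles. Since $u/w\le\ell^w$,

$$\mathbf E[Y]\le\frac{2(u/w)^w}{R^w}\le\frac{2u}w\le u.$$

Hence $\Pr[Y\ge6u\ln n]\le e^{2u}n^{-6u}\le n^{-3u}$.

(b) Let $\tau=\max\{8\ell u/\nu,4\ln N\}$. Let $X_K=f_K(S)$ if $f_K(S)\ge\tau$, and $X_K=0$ otherwise. Since $\mathbf E[f_K(S)]=\ell u/\nu\le\tau/8$,

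$$\mathbf E[e^{X_K/2}]\le1+e^{-\tau/2}\,\mathbf E[e^{f_K(S)}]\le1+e^{-\tau/4}\le1+1/N.$$

The bundles are independent, so $\mathbf E[\exp(\frac12\sum_KX_K)]\le e$. Hence $\Pr[\sum_KX_K\ge6u\ln n]\le e\,n^{-3u}$.

There are at most $n^u$ sets of size $u$, so a union bound over all $S$ completes the proof. ∎

**Proof of Claim 2.9**

For each $i$, there is a partition of $E$ into at most $G_i$ blocks of load at most $2wa_i$. For $i=1$, group the requests by bundle. For $i\ge2$, split each part into $\lceil\nu/a_i\rceil$ groups of at most $2a_i$ topics, and take one block for each $w$-tuple of groups.

For CHA this gives $\mathrm{OPT}(k_i)\le2wa_i$. For EP, splitting these blocks to meet the capacity adds at most $M/k_i\le G_i$ blocks, so $\mathrm{OPT}(k_i)\le4wa_iG_i$. In both problems, $\mathcal Q_i$ therefore has total load at most $4wr\,a_iG_i$. Now $a_1G_1=M/R$, and for $i\ge2$,

$$a_iG_i\le\frac{(2\nu)^w}{a_i^{w-1}}\le\frac{2^wR^wM}{R^{w+1}\rho^{(i-1)(w-1)}}.$$

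This proves the first assertion.

For CHA no block is oversized, since $r\le R/2$. For EP there are at most $4rG_i/R$ oversized blocks, and each holds at most $k_i\le2M/G_i$ requests. ∎

**Proof of Theorems 2.10 and 3.1**

A value $k>m$ is equivalent to $k=m$. Rounding $k\le m$ down to a power of two at most doubles the optimum: split blocks in two for EP, or merge them in pairs for CHA. So only $O(\log n)$ values of $k$ need to be served. Since $\varphi_h$ increases to $\varphi_\infty$, both upper bounds follow from Theorem 2.6.

Let $h_0=\lfloor\log n\rfloor$. For $h\ge h_0$ we have $n^{\varphi_h}=\Theta(n^{\varphi_\infty})$. The price of hierarchy is nondecreasing in $h$, because parameters may be repeated. Hence the bound of Theorem 2.7 extends to all $h$.

Finally, an order with ratio $r$ at all $k$ gives, by Lemma 2.2, a hierarchy of ratio at most $h_0r$ for any $h_0$ parameters. Theorem 2.7 then yields the lower bound in Theorem 3.1. ∎

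**Proof of Lemma 3.2**

Let $B$ be nonempty, and let $v=|V(B)|$. Choose $B'\subseteq B$ with $|B'|\ge|B|/w$ whose owners in this round all lie in one part, say $V_w$. Put $d=|B'|/v$, and suppose for a contradiction that $d^2>16bv^{w-1}$.

Write each request of $B'$ as $(y,z)$, where $z\in V_w$ is its owner. Call the $(w-1)$-tuple $y$ *popular* if it occurs in at least $d/(2v^{w-2})$ requests of $B'$. At most $v^{w-1}$ tuples occur, so at least half of the requests of $B'$ have a popular tuple. Some $z$ owns at least $d/2$ of those requests. Let $Y$ be the set of their tuples.

We claim that at least $d/4$ tuples of $Y$ have all their topics in $\Gamma(z)$. If $w=2$, then $\eta=1$ and all of them do. If $w\ge3$, then $d\le v^{w-1}$ gives $d>16b$, and so

$$v^{w-1}<\frac{d^2}{16b}\le\frac{d^{w-1}}{(16b)^{w-2}}.$$

Thus $d/v>(16b)^{(w-2)/(w-1)}\ge4\eta$. A topic outside $\Gamma(z)$ lies in fewer than $\eta$ tuples of $Y$, so at most $v\eta\le d/4$ tuples of $Y$ contain such a topic. This proves the claim.

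The requests of $B'$ that extend these tuples number at least $d^2/(8v^{w-2})>bv$, so they have a nonempty $b$-core. They all belonged to $E_z$ when $z$ was processed. That core was therefore removed as part of $P_z$, which contradicts $B\subseteq F$. ∎

**Proof of Lemma 3.3**

*The sets $P_z$.* Let $v=|V(P_z)|$, so that $v\le w|P_z|/b$. Since $z$ owns at most $D$ requests,
$$|\Gamma(z)|\le wD/\eta=wRb^{1/(w-1)}.$$
In every part but one, $P_z$ has at most $x=\min\{v,|\Gamma(z)|\}$ topics. Apply Lemma 2.3 with $a=R\lambda$. As $x(1+2v/a)\le v(1+2x/a)$, the total load is at most

$$wv(1+2x/a)^{w-1}=O(v+vb/\lambda^{w-1})=O(|P_z|/b+|P_z|/\lambda^{w-1}).$$

For CHA the intervals are legal. For EP, making them legal adds at most $wR|P_z|/\lambda^{w-1}$. At most $Dn=bRn$ requests remain at the start of the round. So by (1), the sum over all $z$ is $O(RW)$.

*The set $F$.* Put $\theta=n^{w-1}/D=R^{w+1}/b\ge1$. We have $|V(F)|\le\min\{n,2w|F|/D\}$, and hence $|V(F)|^w\le2w\theta|F|$. For any $a\ge1$, Lemma 2.3 therefore gives total load $O(n+\theta|F|/a^{w-1})$. We may instead cut $F$ into single requests, at a cost of $w|F|$.

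For CHA, put $q=b\lambda^{w-1}$. Every optimal block $B$ has load at most $\lambda$, so Lemma 3.2 gives $|B\cap F|\le4w\sqrt q\,|V(B)|$. Hence $|F|=O(\sqrt q\,W)$. With $a=R\lambda$ both cuts are legal, and the cheaper one has total load

$$O\big(n+|F|\min\{1,R^2/q\}\big)=O\big(n+|F|R/\sqrt q\big)=O(RW).$$

For EP, put $q=bk^{w-1}$. For every optimal block $B$, Lemma 3.2 gives

$$|B\cap F|^{w+1}\le k^{w-1}|B\cap F|^2\le16w^2q\,|V(B)|^{w+1}.$$

Hence $|F|=O(q^{1/(w+1)}W)$. Take $a=(\theta k)^{1/w}$, so that $\theta/a^{w-1}=a/k=(R^{w+1}/q)^{1/w}$. Including the cost of making the intervals legal, the cheaper cut has total load

$$O\big(n+|F|\min\{1,(R^{w+1}/q)^{1/w}\}\big)=O\big(n+|F|R/q^{1/(w+1)}\big)=O(RW),$$

where we used $\min\{1,\xi\}\le\xi^{w/(w+1)}$. ∎
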